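# A Short Proof and a Correction of the Equilibrium Theorem for Multiple-Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential game of Pai et al. (2022), in which a linear encoder and decoder learn a representation of data lying on several subspaces. We give a short, self-contained proof that determines all Stackelberg equilibria of this game at every coding precision. Its ingredients are the arithmetic–geometric mean inequality and the sign of one derivative. The proof also shows that the original equilibrium theorem is false as stated: its precision assumption does not make the encoder injective, as a four-dimensional example shows. We prove the existence, orthogonality and consistency assertions without any precision assumption. We prove the injectivity assertion, strengthened to exact isotropy, under a condition that is both necessary and sufficient.

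## 1 Motivation and Context

A basic task in representation learning is to map data from several linear subspaces to orthogonal subspaces without losing dimensions. Pai et al. (2022) pose this task as a game between an encoder and a decoder, called closed-loop multi-subspace pursuit (CTRL-MSP). Their main theorem asserts that equilibria exist, and that they are injective, discriminative and self-consistent. Its proof uses a general theorem on sequential games, four further lemmas, and three lemmas imported from Yu et al. (2020). The hardest step, a nonconvex optimization over singular values, is one of the imported ones.

In this work, we replace that argument with two short lemmas and one chain of inequalities. The key is to fix the sum of two squared singular values and vary their *product*. The objective has no interior maximum as a function of the product. Hence all nonzero singular values of a class are equal at an optimum. No Lagrange multipliers or second-order conditions are needed.

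**The original statement cannot be proved as printed, because its injectivity assertion is false** (Example 4). We prove its other assertions under weaker hypotheses (Theorem 3). We then prove its entire conclusion on exactly those instances where that conclusion is true (Corollary 6).

### 1.1 Related Works

**Closed-Loop Games.** The game builds on the closed-loop transcription framework of Dai et al. (2022). We take from Pai et al. (2022) the observation that the pseudoinverse of the encoder is an optimal decoder. All our comparisons with their paper refer to its arXiv text.

**Rate Reduction.** Yu et al. (2020) separate the rate reduction objective into one spectral problem per class by a determinant inequality; see also Chan et al. (2022). We keep this reduction and prove it directly. The closest result on equal singular values is due to Wang et al. (2024). They show that the nonzero singular values of each class are equal at local maximizers of a *penalized* objective. Their Proposition 1 treats the norm-constrained problem through first- and second-order optimality conditions. It requires balanced classes and a distortion exponentially small in the sample size. Our argument needs neither restriction.

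**Classical Tools.** Lemma 7 is a standard route to the determinant inequalities of Hadamard and Fischer and to the concavity of $\log\det$; see Horn and Johnson (2013, Chapter 7) for these results. Varying two coordinates with a fixed sum is an old device for symmetric extremal problems, used for example by Hoeffding (1956). Our scalar problem divides a budget among identical convex–concave returns, a type of problem studied by Ginsberg (1974). No result from these works is assumed below.

## 2 Preliminaries

### 2.1 Data and Representations

Let $X=[X_1,\dots,X_k]\in\mathbb R^{d_x\times n}$. The $n_j$ columns of $X_j$ lie in a subspace $\mathcal S_j$ of dimension $d_j\ge1$. We write $\Pi$ for this partition into classes, and $\alpha_j\doteq n_j/n$ for the class proportions.

For a linear encoder $f:\mathbb R^{d_x}\to\mathbb R^{d_z}$ and a linear decoder $g:\mathbb R^{d_z}\to\mathbb R^{d_x}$, put
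$$Z\doteq f(X),\qquad Z_j\doteq f(X_j),\qquad \widehat Z_j\doteq(f\circ g\circ f)(X_j).$$
The column space of a matrix $A$ is $\operatorname{Col}(A)$, and its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$.

### 2.2 Rate Reduction

Fix $\varepsilon>0$ and set $T\doteq d_z/\varepsilon^2$. The coding rate of a matrix $W\in\mathbb R^{d_z\times m}$ is
$$R(W)\doteq\tfrac12\log\det\Big(I+\frac TmWW^\top\Big)=\tfrac12\log\det\Big(I+\frac TmW^\top W\Big).$$
The two rate reductions are
$$\Delta R(Z\mid\Pi)\doteq R(Z)-\sum_{j=1}^k\alpha_jR(Z_j),\qquad \Delta R(W,W')\doteq R([W,W'])-\tfrac12R(W)-\tfrac12R(W').$$
The contribution of a single singular value will be described by
$$\varphi_\alpha(t)\doteq\log(1+\alpha t)-\alpha\log(1+t),\qquad 0<\alpha<1,\quad t\ge0.$$

### 2.3 Game Theoretic Formulation

Suppose the encoder picks $f\in\mathcal F$ and the decoder then picks $g\in\mathcal G$, with utilities $u_{\rm enc}$ and $u_{\rm dec}$. The decoder's best responses form the set $\mathcal B(f)\doteq\operatorname{argmax}_{g\in\mathcal G}u_{\rm dec}(f,g)$. A *Stackelberg equilibrium* is a pair satisfying
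$$f_\star\in\operatorname*{argmax}_{f\in\mathcal F}\ \inf_{g\in\mathcal B(f)}u_{\rm enc}(f,g),\qquad g_\star\in\mathcal B(f_\star).$$

## 3 Equilibria of Multiple-Subspace Pursuit

We begin with the game and the four structural hypotheses of Pai et al. (2022).

**Definition 1 (CTRL-MSP Game).** The class $\mathcal F$ consists of the linear encoders with $\|Z_j\|_F^2\le n_j$ for all $j$. The class $\mathcal G$ consists of all linear decoders. The utilities are
$$u_{\rm dec}(f,g)\doteq-\sum_{j=1}^k\Delta R(Z_j,\widehat Z_j),\qquad u_{\rm enc}(f,g)\doteq\Delta R(Z\mid\Pi)-u_{\rm dec}(f,g).$$

**Assumption 2 (Structural Assumptions).**

1. (Several classes.) $k\ge2$, so that $0<\alpha_j<1$.
2. (Spanning data.) $\operatorname{Col}(X_j)=\mathcal S_j$ for all $j$.
3. (Enough dimensions.) $\sum_jd_j\le\min\{d_x,d_z\}$.
4. (Independent subspaces.) $\dim\sum_j\mathcal S_j=\sum_jd_j$.

The original theorem adds the precision assumption
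$$\kappa_j\doteq\frac{\alpha_jd_z^2}{\varepsilon^4d_j^2}\ge1\qquad\text{for all }j.\tag{1}$$
It asserts that an equilibrium exists. It further asserts that, at every equilibrium, the spaces $f(\mathcal S_j)$ are orthogonal, that $f(\mathcal S_j)=(f\circ g\circ f)(\mathcal S_j)$, and that the following injectivity property holds.

> **(Inj)** For each $j$, we have $\dim f(\mathcal S_j)=d_j$. The $d_j$ positive squared singular values of $Z_j$ either all equal $n_j/d_j$, or the first $d_j-1$ share a value in $\big(\frac{n_j}{d_j},\frac{n_j}{d_j-1}\big)$.

The original omits the word "squared". We treat this as a misprint, since the norm constraint is $\sum_p\sigma_p(Z_j)^2\le n_j$. Our counterexample concerns the dimension, so it applies under either reading.

Our main result does not require (1).

**Theorem 3 (All Stackelberg Equilibria).** *Under Assumption 2, the following hold for every $\varepsilon>0$.*

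1. *The CTRL-MSP game has a Stackelberg equilibrium.*
2. *A pair $(f,g)\in\mathcal F\times\mathcal G$ is an equilibrium if and only if it has all three properties below.*

   *(a) (Isotropy.) For each $j$, the dimension $r_j\doteq\dim f(\mathcal S_j)$ satisfies*
   $$r_j\in\operatorname*{argmax}_{r\in\{1,\dots,d_j\}}r\,\varphi_{\alpha_j}(T/r),\qquad \sigma_1(Z_j)^2=\dots=\sigma_{r_j}(Z_j)^2=\frac{n_j}{r_j}.$$

   *(b) (Orthogonality.) The spaces $f(\mathcal S_1),\dots,f(\mathcal S_k)$ are pairwise orthogonal.*

   *(c) (Consistency.) For each $j$, we have $Z_jZ_j^\top=\widehat Z_j\widehat Z_j^\top$. In particular, $f(\mathcal S_j)=(f\circ g\circ f)(\mathcal S_j)$.*

The complete proof is in Appendix A. By the theorem, unequal positive singular values never occur within a class. Property (Inj) therefore comes down to whether $r_j=d_j$, which we settle next.

## 4 Injectivity and the Coding Precision

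We first show that (1) does not suffice.

**Example 4 (Failure of Injectivity).** Let $d_x=d_z=4$ and $X=I_4$, split into two classes of two columns each. Thus $n_j=d_j=2$ and $\alpha_j=\frac12$, and Assumption 2 holds. Take $\varepsilon^2=\frac43$. Then $T=3$ and $\kappa_j=\frac98$, so (1) holds strictly. However,
$$\varphi_{1/2}(3)=\log\frac{5/2}{2}=\log\frac{50}{40},\qquad 2\varphi_{1/2}(3/2)=\log\frac{(7/4)^2}{5/2}=\log\frac{49}{40}.$$
By Theorem 3, *every* equilibrium maps each of the two planes onto a line.

The step that fails in the original proof is the claim that all entries of the optimal spectrum are positive, which is quoted from Lemma A.7 of Yu et al. (2020). Since $X=I_4$ leaves the features free apart from the norm constraints, the example also contradicts the rank assertion in Theorem 2.1 of that paper, for fixed labels.

To find the correct condition, we determine the shape of $r\mapsto r\varphi_\alpha(T/r)$.

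**Lemma 5.** *For each $\alpha\in(0,1)$ there is a number $\tau=\tau(\alpha)>0$ such that $r\varphi_\alpha(T/r)$ strictly increases for $0<r\le T/\tau$ and strictly decreases for $r\ge T/\tau$. Moreover,*
$$\alpha\tau<\tfrac52,\qquad \log(1/\alpha)-2<\alpha\tau^2<12\log(4/\alpha).\tag{2}$$

*Proof.* Let
$$K(u)\doteq\log(1+u)-\frac u{1+u}=u^2\int_0^1\frac{v\,dv}{(1+uv)^2}.$$
The derivative of $\varphi_\alpha(t)/t$ is $\psi(t)/t^2$, where
$$\psi(t)=\alpha K(t)-K(\alpha t),\qquad \psi'(t)=\frac{\alpha(1-\alpha)\,t\,(1-\alpha t^2)}{(1+t)^2(1+\alpha t)^2}.$$
Thus $\psi$ rises from $\psi(0)=0$ until $t=\alpha^{-1/2}$, and then falls to $-\infty$. It changes sign exactly once, at some $\tau>\alpha^{-1/2}$. Substituting $t=T/r$ gives the first assertion.

For (2), the derivative of $K(u)/u$ has the sign of $u^2/(1+u)^2-K(u)$. This expression has derivative $u(1-u)/(1+u)^3$, and at $u=\frac52$ it equals $\frac{60}{49}-\log\frac72<0$. So $K(u)/u$ strictly decreases on $[\frac52,\infty)$. It takes the same value at $\alpha\tau$ and at $\tau$, because $\psi(\tau)=0$. Hence $\alpha\tau<\frac52$.

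By the integral formula, $K(u)/u^2$ strictly decreases from $\frac12$. At $u=\frac52$ it equals $0.086\ldots>\frac1{12}$. Since $K(\tau)=\alpha\tau^2\cdot K(\alpha\tau)/(\alpha\tau)^2$, we obtain
$$2K(\tau)<\alpha\tau^2<12K(\tau).$$
Finally, $\alpha^{-1/2}<\tau<\frac5{2\alpha}$ gives $\frac12\log(1/\alpha)-1<K(\tau)<\log(4/\alpha)$. ∎

**Corollary 6 (Corrected Equilibrium Theorem).** *Under Assumption 2, the entire conclusion of the original theorem, including (Inj), holds if and only if every class with $d_j\ge2$ satisfies*
$$d_j\,\varphi_{\alpha_j}\Big(\frac T{d_j}\Big)>(d_j-1)\,\varphi_{\alpha_j}\Big(\frac T{d_j-1}\Big).\tag{3}$$
*In that case, every equilibrium has $\sigma_p(Z_j)^2=n_j/d_j$ for all $j$ and all $p\le d_j$. Furthermore, for each class with $d_j\ge2$:*

1. *(Sufficient precision.) Condition (3) holds if $\varepsilon^2\le\frac{2\alpha_jd_z}{5d_j}$, and also if $\kappa_j\ge12\log(4/\alpha_j)$.*
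2. *(Necessary precision.) Condition (3) implies $\kappa_j>\frac14\big(\log(1/\alpha_j)-2\big)$.*

*Proof.* The proof of Theorem 3 constructs an equilibrium for every choice of maximizing ranks. Hence (Inj) holds at all equilibria exactly when, for each $j$, the only maximizer in property (a) is $d_j$. This is automatic if $d_j=1$. Otherwise it is equivalent to (3) by Lemma 5. Theorem 3 supplies the singular values and all remaining conclusions.

Now note that $\kappa_j=\alpha_j(T/d_j)^2$. By (2), either hypothesis in item 1 gives $d_j\le T/\tau(\alpha_j)$, which implies (3). Conversely, (3) forces $d_j-1<T/\tau(\alpha_j)$. Therefore $T/d_j>\tau(\alpha_j)/2$, and (2) gives item 2. ∎

Thus (1) misses a factor of order $\log(4/\alpha_j)$, and no absolute constant in place of $1$ would repair it. The baseline synthetic experiment of Pai et al. has $\alpha_j=\frac13$, $d_z=40$, $d_j\le5$ and $\varepsilon^2=1$. These values satisfy the first sufficient condition, in agreement with the full ranks reported there.

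## 5 Conclusion

We determined every Stackelberg equilibrium of the CTRL-MSP game by an elementary argument. Orthogonality, consistency and isotropy on the image hold at every precision. The precision determines how many dimensions each class retains, and (3) is the exact condition for retaining all of them. Our construction of an optimal encoder uses the independence of the subspaces, so dependent subspaces would require a different argument.

## Appendix A: Proof of Theorem 3

The proof rests on two lemmas.

1. The first compares determinants, and serves for both the decoder and the encoder.
2. The second finds the best spectrum for a single class.

**Lemma 7.** *Let $A,B$ be symmetric positive definite $m\times m$ matrices with $\operatorname{tr}(B^{-1}A)=m$. Then $\det A\le\det B$, with equality if and only if $A=B$.*

*Proof.* The eigenvalues of $B^{-1/2}AB^{-1/2}$ are positive and have mean $1$. By the arithmetic–geometric mean inequality, their product is at most $1$, with equality exactly when all of them equal $1$. ∎

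**Lemma 8.** *Let $0<\alpha<1$. The maximizers of $\sum_{p=1}^d\varphi_\alpha(t_p)$ subject to $t_p\ge0$ and $\sum_pt_p\le T$ are exactly the vectors with $r$ entries equal to $T/r$ and the rest zero, where $r$ maximizes $r\varphi_\alpha(T/r)$ over $\{1,\dots,d\}$.*

*Proof.* A maximizer exists by compactness. Its entries sum to $T$, since $\varphi_\alpha'(t)=\frac{\alpha}{1+\alpha t}-\frac{\alpha}{1+t}>0$ for $t>0$.

Suppose it has two unequal positive entries $x,y$. Vary them while keeping $s=x+y$ fixed. The product $q=xy$ can take any value in $[0,s^2/4]$, and its present value is in the interior of this interval. The pair contributes
$$\varphi_\alpha(x)+\varphi_\alpha(y)=\log(1+\alpha s+\alpha^2q)-\alpha\log(1+s+q).$$
The derivative with respect to $q$ is
$$\frac{\alpha(1-\alpha)(\alpha q-1)}{(1+\alpha s+\alpha^2q)(1+s+q)}.$$
This is negative for $q<1/\alpha$ and positive for $q>1/\alpha$. So there is no interior maximum, a contradiction.

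All positive entries are therefore equal. If there are $r$ of them, the objective is $r\varphi_\alpha(T/r)$, and the claim follows. ∎

We now combine the two lemmas.

**Proof of Theorem 3.**

*The decoder.* Fix $f$, $g$ and $j$, and set
$$P=I+\frac T{n_j}Z_jZ_j^\top,\qquad Q=I+\frac T{n_j}\widehat Z_j\widehat Z_j^\top,\qquad M=\frac{P+Q}2.$$
Then
$$4\Delta R(Z_j,\widehat Z_j)=\log\det\operatorname{diag}(M,M)-\log\det\operatorname{diag}(P,Q).$$
Since $\operatorname{tr}(M^{-1}(P+Q))=2d_z$, Lemma 7 shows that this quantity is nonnegative and vanishes exactly when $P=Q$. The pseudoinverse $g=f^+$ achieves $P=Q$ for all $j$ at once, because $f\circ f^+\circ f=f$.

Hence $\mathcal B(f)$ is nonempty and consists of the decoders satisfying (c). The equality of subspaces in (c) follows from $\operatorname{Col}(WW^\top)=\operatorname{Col}(W)$ and Assumption 2.2. On $\mathcal B(f)$, the encoder's utility is $\Delta R(Z\mid\Pi)$. It remains to maximize this over $\mathcal F$.

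*The encoder.* Let $f\in\mathcal F$, and put $t_{jp}=T\sigma_p(Z_j)^2/n_j$ for $p\le d_j$. These account for all nonzero singular values of $Z_j$, and $\sum_pt_{jp}\le T$.

Let $A=I+\frac TnZ^\top Z$, and let $B$ be its block diagonal part, with blocks $I+\frac TnZ_j^\top Z_j$. The diagonal blocks of $B^{-1}A$ are identities, so its trace is $n$. Lemmas 7 and 8 give, in turn,
$$\begin{aligned}
2\Delta R(Z\mid\Pi)&=\log\det A-\sum_{j=1}^k\sum_{p=1}^{d_j}\alpha_j\log(1+t_{jp})\\
&\le\sum_{j=1}^k\sum_{p=1}^{d_j}\varphi_{\alpha_j}(t_{jp})\ \le\ \sum_{j=1}^k\ \max_{r\in\{1,\dots,d_j\}}r\,\varphi_{\alpha_j}(T/r),
\end{aligned}\tag{4}$$
where we used $\log\det B=\sum_{j,p}\log(1+\alpha_jt_{jp})$. The first inequality is an equality exactly when $A=B$. This means $Z_j^\top Z_\ell=0$ for $j\ne\ell$, which is (b). The second is an equality exactly when (a) holds.

*Attainment.* Choose any maximizing ranks $r_j$ in (4). Let $v_{j1},\dots,v_{jd_j}$ be an orthonormal basis of the row space of $X_j$. By Assumptions 2.2 and 2.4, the vectors $X_jv_{jp}$, taken over all $j$ and $p$, are linearly independent. By Assumption 2.3, there is an orthonormal family $(e_{jp})$ in $\mathbb R^{d_z}$ with the same indices.

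Take a linear map $f$ sending $X_jv_{jp}$ to $\sqrt{n_j/r_j}\,e_{jp}$ for $p\le r_j$, and to $0$ for $p>r_j$. Since $X_j=\sum_pX_jv_{jp}v_{jp}^\top$, we have
$$Z_j=\sqrt{n_j/r_j}\,\sum_{p=1}^{r_j}e_{jp}v_{jp}^\top.$$
This $f$ belongs to $\mathcal F$ and satisfies (a) and (b), so it attains the upper bound in (4). Thus $(f,f^+)$ is an equilibrium, and the optimal encoders are exactly those satisfying (a) and (b). ∎
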